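\documentclass[12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A universal criterion for the decoupling of independent signals in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spiked Wigner model with i.i.d.\ centered entries and slowly growing rank carries, to leading order, as much information as its spikes observed separately. We ask which property of the spikes is responsible, and answer this for arbitrary pairs of independent signals in additive Gaussian noise. For signals $S,T$ of energy $\mathrm{O}(N)$, in any dimension, the mutual information is additive up to $\mathrm{o}(N)$ at every signal-to-noise ratio if and only if their MMSE matrices have inner product $\mathrm{o}(N)$ at every positive signal-to-noise ratio. In particular, the condition $\E(S\cdot T)^2=\mathrm{o}(N)$ suffices. No matrix structure, independence of entries, or replica formula is needed. We deduce a bound on worst non-Gaussian noise and a sharp sumset estimate for codes. When the number of signals grows, a small covariance no longer suffices in general, but we show that it does for rank-one spikes of arbitrary laws, at every sublinear rank.
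\end{abstract}

\section{Introduction}\label{s1}

Many problems of inference and communication require recovering several independent signals from one noisy observation of their sum. The signals may be the factors of a matrix, the components of a tensor, or the codewords of different users. Such a problem is far simpler when each signal can be treated as if the others were absent.

An example is the \emph{spiked Wigner model}
\begin{equation}\label{wigner}
Y=\sqrt{\frac{\lambda}{N}}\sum_{a=1}^M x_ax_a^\intercal+Z,
\end{equation}
where $x_1,\ldots,x_M\in\R^N$, $\lambda$ is the signal-to-noise ratio (SNR), and $Z$ is a symmetric Gaussian matrix with variance $1$ off the diagonal and $2$ on it. Barbier, Ko and Rahman \cite{BKR} consider vectors $x_a$ with i.i.d.\ centered entries and $M=\mathrm{o}(\sqrt{\ln N})$. Under two regularity hypotheses on the prior, they prove that the mutual information per spike is given by the rank-one formula of \cite{BDM,LM}. This was predicted for sublinear rank in \cite{PBM}; see \cite{Reeves} for a matrix-valued formula and \cite{HK} for rotationally invariant priors.

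The proof in \cite{BKR} solves the rank-$M$ model and compares two variational formulas. Its conclusion, however, can be stated without any formula: the spikes lose no information by sharing a channel. That statement makes sense for any independent random vectors $S,T\in\R^n$. With $Z\sim\mathcal N(0,\Id)$ and $I_S(\lambda):=I(S;\sqrt\lambda S+Z)$, define their \emph{interference} as
\begin{equation}\label{Jdef}
J(\lambda):=I_S(\lambda)+I_T(\lambda)-I_{S+T}(\lambda).
\end{equation}
Writing $Y=\sqrt\lambda(S+T)+Z$, the chain rule gives
\begin{equation}\label{Jalt}
J(\lambda)=I_S(\lambda)-I(S;Y)=I(S;T\mid Y)\ge0.
\end{equation}
In this work we determine which pairs of signals have negligible interference. To our knowledge, the question has not been posed in this generality.

For fixed laws and $\lambda\to0$, low-SNR expansions \cite{PV,CTV} give $J(\lambda)=\frac12\lambda^2\Tr(\Cov S\Cov T)+\mathrm{o}(\lambda^2)$. The remainder is not uniform in the dimension, and the expansion says nothing beyond a phase transition. The closest high-dimensional result we know is that of Polyanskiy and Wu \cite{PW}, which allows one to discard $T$ when $\sqrt\lambda T+Z$ is close to $Z$ in relative entropy. It thus covers signals too weak to be recovered. We show that smallness of the second-order coefficient rules out interference at \emph{every} fixed SNR, whatever transitions the signals undergo on the way. Replacing covariances by minimum mean-square error (MMSE) matrices makes the condition necessary as well.

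The result has a counterpart in additive combinatorics. Building on the polynomial Freiman--Ruzsa theorem \cite{GGMT}, Cohen and Zakharov \cite{CZ} showed that the entropy of a sum of two independent variables in $\mathbb F_2^n$ is almost additive modulo a subspace whose dimension is comparable to their entropies. We obtain a statement of this form for the Gaussian channel, with energy in place of entropy, by an analytic argument.

The main idea is to compare the interference with the correlation between two single-signal denoisers that are fed the same noise. This correlation has a Hermite expansion whose first coefficient is the overlap of the MMSE matrices, and convexity forces the other coefficients to be small when the first one is. Expansions of this kind underlie the work of Chatterjee \cite{Chatterjee} and Eldan \cite{Eldan} on disorder chaos. Control of all low degrees by the first is familiar for monotone functions from \cite{BKS}. As a second contribution, we return to \eqref{wigner} and prove additivity for a growing number of spikes whose entries may be arbitrarily dependent.

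\section{Setting and main results}\label{s2}

Throughout, $C$ denotes an absolute constant. We write $A\cdot B$ and $|A|$ for the Euclidean inner product and norm of vectors, matrices and tensors.

\subsection{Interference and the overlap of MMSE matrices}\label{s2.1}

The \emph{MMSE matrix} \cite{RPD} of $S$ at SNR $u\ge0$ is
\[
\Sigma_S(u):=\E\Cov(S\mid\sqrt uS+Z).
\]
It decreases in the Loewner order from $\Sigma_S(0)=\Cov S$. Comparison with the estimator $S+Z/\sqrt u$ gives $u\Sigma_S(u)\preceq\Id$. Define the \emph{energy}, the \emph{overlap}, and its normalized average by
\begin{gather*}
\cE:=\Tr\Cov S+\Tr\Cov T,\qquad \Omega(u):=\Tr\big(\Sigma_S(u)\Sigma_T(u)\big),\\
\omega(\lambda):=\frac1{\lambda\cE}\int_0^\lambda u\,\Omega(u)\,\de u.
\end{gather*}
Then $\Omega$ is non-increasing, $u\Omega(u)\le\cE$, and $0\le\omega\le1$. The trivial bound on the interference is $J(\lambda)\le\lambda\cE/2$.

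\begin{theorem}[Dimension-free bounds on interference]\label{thm1}
Assume the following hypotheses:
\begin{enumerate}[label=\upshape(H\arabic*)]
\item The random vectors $S,T\in\R^n$ are independent.
\item They have bounded support, and $\cE>0$.
\end{enumerate}
Then, for every $\lambda>0$,
\begin{equation}\label{main}
\frac{\lambda^3\,\Omega(2\lambda)^2}{6\,\cE}\le J(\lambda)\le\frac{C\lambda\cE}{\ln\ln(16/\omega(\lambda))}.
\end{equation}
If $S$ and $T$ have the same law, then also $J(\lambda)\ge\frac12\lambda^2\Omega(2\lambda)$.
\end{theorem}

\begin{corollary}[Decoupling criterion]\label{cor1}
Consider a sequence of pairs $(S,T)$ indexed by $N$, in arbitrary dimensions, that satisfy \textup{(H1)}, \textup{(H2)} and $\cE=\mathrm{O}(N)$. The following are equivalent:
\begin{enumerate}[label=\upshape(\roman*)]
\item $J(\lambda)=\mathrm{o}(N)$ for every fixed $\lambda>0$.
\item $J(\lambda)=\mathrm{o}(N)$ for arbitrarily small fixed values of $\lambda>0$.
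\item $\Omega(u)=\mathrm{o}(N)$ for every fixed $u>0$.
\end{enumerate}
They hold in particular when $\E(S\cdot T)^2=\mathrm{o}(N)$.
\end{corollary}

Some comments are in order.
\begin{enumerate}
\item Bounded support only serves to justify differentiation. Neither the size of the support nor the dimension enters \eqref{main}.
\item Condition (iii) involves only the two signals observed separately. The equivalence of (i) and (ii) says that interference cannot switch on at a positive SNR.
\item Let $S=N^{(1-p)/2}x^{\otimes p}$ and $T=\pm N^{(1-p)/2}y^{\otimes p}$, where $p\ge2$ and $x,y$ are independent with $|x|^2,|y|^2\le N$. Then $\E(S\cdot T)^2\le N^{-2}\E(x\cdot y)^4$, which is $\mathrm{O}(1)$ for $N$ bounded i.i.d.\ centered entries. This one moment bound explains why two spikes decouple.
\item Asymptotic orthogonality in the usual sense, $S\cdot T=\mathrm{o}(N)$, is not enough. Independent uniform points of $\{-1,1\}^N$ have $\E(S\cdot T)^2=N$ and interference of order $N$.
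\end{enumerate}

\subsection{Consequences for worst noise and for sumsets}\label{s2.2}

The worst-noise inequalities of \cite{BKR} concern i.i.d.\ inputs and Gaussian noises, while the classical one of \cite{DC} concerns Gaussian inputs. The next statement restricts the shape of neither law.

\begin{corollary}[Noise of small covariance is harmless]\label{cor2}
Assume \textup{(H1)} and \textup{(H2)}, and let $\Cov T\preceq\epsilon\,\Id$ with $0<\epsilon\le1$. Then
\[
I(S;S+T+Z)\ge I(S;S+Z)-\frac{C\cE}{\ln\ln(16/\epsilon)}.
\]
\end{corollary}

For any $T$, the matrix $\Cov T$ has at most $\cE/\epsilon$ eigenvalues above $\epsilon$. Hence \emph{any} two independent signals obey this bound once a subspace of dimension at most $\cE/\epsilon$ is projected out. This is the analog of \cite{CZ} mentioned above. There is also a consequence that involves no noise.

\begin{corollary}[Well-spread codes have maximal doubling]\label{cor3}
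Fix $\delta>0$. Let $A$ run through finite subsets of Euclidean unit balls, with pairwise distances at least $\delta$ and $\#A\to\infty$. If the covariance of the uniform law on $A$ has operator norm $\mathrm{o}(1/\ln\#A)$, then
\[
\#(A+A)=(\#A)^{2-\mathrm{o}(1)}.
\]
\end{corollary}

This applies, with sums taken over the integers, to all binary codes of vanishing rate with linear distance and pairwise independent coordinates.

\subsection{A growing number of signals}\label{s2.3}

For independent $S_1,\ldots,S_M$, the interference is $\sum_aI_{S_a}(\lambda)-I_{S_1+\cdots+S_M}(\lambda)$.

\begin{remark}[Limits of covariance conditions]\label{rmk1}
Let $\lambda=1$ and let the $S_a$ be i.i.d.\ uniform on $n$ orthogonal vectors of squared length $8\ln n$, so that $\Cov S_a\preceq(8\ln n/n)\Id$. We check in \S\ref{s4.3} that their interference is at least $\ln M!-2M^2/n$.

Taking $M=2$ shows that the double logarithm in \eqref{main} cannot be replaced by a function growing faster than a single logarithm. We do not know the optimal rate between the two. Taking $M=\lfloor\sqrt n\rfloor$ shows that half of the information can be lost although the covariance of the whole sum tends to zero.
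\end{remark}

Some structure is therefore needed when $M$ grows polynomially. It is enough for the signals to be rank-one matrices.

\begin{theorem}[Decoupling of spikes with arbitrary laws]\label{thm2}
Let $x_1,\ldots,x_M\in\R^N$ be independent, with $|x_a|^2\le N$ and $\E x_ax_a^\intercal\preceq\kappa\,\Id$ for some $\kappa\ge1$. Let $S_a=\sigma_ax_ax_a^\intercal/\sqrt N$ with deterministic $\sigma_a\in[-1,1]$, and take the noise to be that of \eqref{wigner}. If $N\ge2\kappa M$, then
\[
0\le\sum_{a=1}^MI_{S_a}(\lambda)-I_{S_1+\cdots+S_M}(\lambda)\le\frac{C(1+\lambda)NM}{\ln(N/(\kappa M))}.
\]
\end{theorem}

The spikes may have different laws, strengths and signs, and each may be drawn from a code or a Markov random field. In the special case of bounded i.i.d.\ centered entries, a rescaling gives the rank-one reduction of \cite{BKR} for $M=\mathrm{o}(N)$, without the regularity hypotheses used there.

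\subsection{Bounding the interference via the response to noise}\label{s2.4}

In proving Theorem \ref{thm1} we may assume that $S$ and $T$ are centered. Let $m^S_u(y):=\E[S\mid\sqrt uS+Z=y]$. We call
\begin{equation}\label{response}
f^S_u(z):=\E_S\,m_u^S(\sqrt uS+z)
\end{equation}
the \emph{response}: it is the part of the Bayes estimate that can be predicted from the noise alone. For $-1\le t\le1$, let $Z_t=tZ+\sqrt{1-t^2}Z'$ with $Z'$ an independent copy of $Z$, and set
\[
\phi_u(t):=\E\big[f_u^S(Z)\cdot f_u^T(Z_t)\big].
\]

\begin{proposition}[Interference is correlation of responses]\label{prop1}
For centered $S,T$ satisfying \textup{(H1)} and \textup{(H2)},
\[
\int_0^\lambda\phi_{2\lambda-s}\Big(\frac s{2\lambda-s}\Big)\,\de s\le J(\lambda)\le\int_0^\lambda\phi_u(1)\,\de u.
\]
\end{proposition}

We prove this in Section \ref{s3} and deduce the lower bounds of Theorem \ref{thm1}. For the upper bound we rescale to $\lambda=1$ and treat $u$ as an additional random variable. For families $g=(g_u)_{0<u\le1}$ of functions on $\R^n$, write
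\[
\bE g:=\frac1\cE\int_0^1\E g_u(Z)\,\de u,\qquad (g,g'):=\bE[g\cdot g'],\qquad\|g\|^2:=(g,g).
\]
Let $\Pi_l$ be the projection onto Hermite polynomials of degree $l$, acting entrywise at fixed $u$. Consider a family $f$ of gradients of smooth convex functions, each $f_u$ being bounded together with its derivatives, and put $H=\nabla f$. We call $f$ \emph{admissible} if
\begin{enumerate}[label=\upshape(A\arabic*)]
\item $\E f_u(Z)=0$ for all $u$, $\bE\Tr H\le1$, and $\|H\|\le1$;
\item for every $h\in(0,1]$ there is a family $\widetilde f$ of $h^{-1}$-Lipschitz gradient fields with $\|f-\widetilde f\|^2\le6h$.
\end{enumerate}

\begin{lemma}[Regularity of the response]\label{lem1}
The families $f^S$ and $f^T$ are admissible.
\end{lemma}

\begin{proposition}[The mean Hessian controls all low degrees]\label{prop2}
If $f$ is admissible and $\|\Pi_0H\|^2\le\theta$ for some $\theta\in(0,1]$, then
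\[
\|\Pi_{\le k}f\|^2\le192^k\,\theta^{7^{-k}}\qquad\text{for all }k\ge1.
\]
\end{proposition}

These two tools are proven in Section \ref{s4}, where we also complete the proof of Theorem \ref{thm1}. Theorem \ref{thm2} is proven by a separate argument in Section \ref{s5}.

\section{Relating the interference to the response}\label{s3}

\subsection{Standard prerequisites}\label{s3.1}

Suppose a bounded vector $X$ is observed through data $\cD$ consisting of $\sqrt uX+Z$ and of side information, with $Z$ independent of everything else. Then \cite{GSV,PP}
\begin{equation}\label{immse}
\frac{\partial}{\partial u}I(X;\cD)=\frac12\E\Tr\Cov(X\mid\cD),\qquad
\frac{\partial}{\partial u}\E\Tr\Cov(X\mid\cD)=-\E|\Cov(X\mid\cD)|^2.
\end{equation}
Direct differentiation gives $\nabla m_u^S(y)=\sqrt u\Cov(S\mid\sqrt uS+Z=y)$. Hence $H_u^S:=\nabla f^S_u$ satisfies
\begin{equation}\label{hessian}
H_u^S\succeq0,\qquad\E H_u^S(Z)=\sqrt u\,\Sigma_S(u).
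\end{equation}

We also use the following identities for functions $g,g'$ of $Z$ with values in a Euclidean space:
\begin{gather}
\E[g(Z)\cdot g'(Z_t)]=\sum_{l\ge0}t^l\,\E[\Pi_lg\cdot\Pi_lg'],\label{mehler}\\
\E[\Pi_{l-1}\nabla g\cdot\Pi_{l-1}\nabla g']=l\,\E[\Pi_lg\cdot\Pi_lg'],\label{shift}\\
\sum_k|\E gZ_k|^2=\E|\Pi_1g|^2,\qquad\sum_{j,k}|\E g(Z_jZ_k-\delta_{jk})|^2=2\E|\Pi_2g|^2.\label{bessel}
\end{gather}
In \eqref{bessel}, $Z_j$ and $Z_k$ denote coordinates of $Z$.

\subsection{Comparison with genie-aided estimators}\label{s3.2}

Revealing one user's signal to the other is a standard device for interference channels \cite{Kramer}. We apply it to both signals at once, at the level of estimators.

\begin{proof}[\textbf{Proof of Proposition \ref{prop1}}]
For $r,s\ge0$ and $u=r+s$, let $\cD$ consist of
\[
\sqrt s(S+T)+Z,\qquad\sqrt rS+Z',\qquad\sqrt rT+Z'',
\]
with independent standard Gaussian noises. Define
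\[
J(r,s):=I_S(u)+I_T(u)-I(S,T;\cD),
\]
so that $J(0,s)=J(s)$ and $J(r,0)=0$. Put
\[
S^*=\E[S\mid\cD,T],\qquad \widehat S=\E[S\mid\cD],\qquad\Delta_S=S^*-\widehat S,
\]
and define $T^*,\widehat T,\Delta_T$ symmetrically. Once $T$ is known, the observations of $S$ combine into one at SNR $u$:
\[
S^*=m_u^S\Big(\sqrt uS+\frac{\sqrt sZ+\sqrt rZ'}{\sqrt u}\Big).
\]
The same holds for $T^*$ with $Z''$ in place of $Z'$, and the two effective noises have correlation $s/u$. Averaging over the independent vectors $S,T$ first gives
\begin{equation}\label{genie}
\E[S^*\cdot T^*]=\phi_u(s/u).
\end{equation}

By \eqref{immse} and Pythagoras' theorem,
\begin{align*}
\partial_rJ&=-\tfrac12\big(\E|\Delta_S|^2+\E|\Delta_T|^2\big),\\
\partial_sJ&=\tfrac12\big(\E|\widehat S+\widehat T|^2-\E|S^*|^2-\E|T^*|^2\big),
\end{align*}
where the second line uses $\E|S+T|^2=\E|S|^2+\E|T|^2$. Since $\widehat S+\widehat T=\E[S^*+T^*\mid\cD]$, we have
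\[
\E|\widehat S+\widehat T|^2=\E|S^*+T^*|^2-\E|\Delta_S+\Delta_T|^2.
\]
Together with \eqref{genie}, this gives $\partial_sJ=\phi_u(s/u)-\frac12\E|\Delta_S+\Delta_T|^2$. Therefore
\[
\partial_sJ\le\phi_u(s/u)\le\partial_sJ-2\partial_rJ.
\]
Integrate over $0\le s\le\lambda$, the first inequality along $r=0$ and the second along $r=2(\lambda-s)$.
\end{proof}

\subsection{Interference lower bound}\label{s3.3}

The next argument uses the monotonicity behind Hu's covariance inequality for convex functions \cite{Hu}, made quantitative through a power series as in \cite{DNS}.

\begin{proof}[\textbf{Proof of the lower bounds in Theorem \ref{thm1}}]
The responses are centered, so \eqref{mehler} gives $\phi_u(t)=\sum_{l\ge1}c_lt^l$. By \eqref{hessian} and \eqref{shift}, $c_1=u\Omega(u)$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\sum_l|c_l|\le(\E|S|^2\,\E|T|^2)^{1/2}\le\cE/2.
\]
Moreover, \eqref{shift} gives $\phi_u'(t)=\E\Tr[H^S_u(Z)H_u^T(Z_t)]\ge0$. For $t\in[0,1]$ and $\tau=c_1t/\cE\le1$, it follows that
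\[
\phi_u(t)\ge\phi_u(\tau t)\ge c_1t\tau-\frac{\tau^2\cE}2=\frac{(c_1t)^2}{2\cE}.
\]
Take $u=2\lambda-s$ and $t=s/u$, so that $c_1t=s\Omega(u)\ge s\Omega(2\lambda)$. Proposition \ref{prop1} now yields the lower bound in \eqref{main}. If $S$ and $T$ have the same law, all $c_l$ are non-negative. Then $\phi_u(t)\ge c_1t$, which integrates to the second lower bound.
\end{proof}

\section{Interference upper bound: Convexity and Hermite weights}\label{s4}

\subsection{Regularity of the response}\label{s4.1}

The Bayes denoiser can have a very large Lipschitz constant. We show that its Moreau regularization \cite{Moreau} stays close to it on average over the SNR.

\begin{proof}[\textbf{Proof of Lemma \ref{lem1}}]
It suffices to treat $S$. Write $u=a^2$, $Y=aS+Z$, $m=m_u^S$, and
\[
\Psi(y):=\frac1a\ln\E\exp\Big(aS\cdot y-\frac{a^2}2|S|^2\Big).
\]
This function is convex with gradient $m$. Its derivatives are multiples of posterior cumulants, hence bounded. Thus $f_u^S$ is the gradient of the convex function $\E_S\Psi(aS+\cdot)$, and its mean is $\E S=0$. By \eqref{hessian}, $\bE\Tr H^S\le1$. By Jensen's inequality and \eqref{immse},
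\[
\cE\|H^S\|^2\le\int_0^1\E|\Cov(S\mid\sqrt uS+Z)|^2\,\de u\le\Tr\Cov S.
\]
This proves (A1).

For (A2), let $q(a)=\E|m(Y)|^2$ for $a>0$ and $q(a)=0$ otherwise. This function is non-decreasing and at most $\cE$. Let $D(a)$ be the relative entropy of $aS+Z$ with respect to $Z$. Then $D(a)=a^2\E|S|^2/2-I_S(a^2)$, so $D'(a)=aq(a)$. As $a\Psi$ is the log-density of $Y$ with respect to $Z$, Gibbs' inequality gives
\begin{equation}\label{gibbs}
a\,\E\Psi(bS+Z)\le D(b)\quad\text{for }b\ge0,\text{ with equality at }b=a.
\end{equation}

Suppose $a\ge h$, and let $v(y)$ minimize $v\mapsto\Psi(y-hv)+h|v|^2/2$. The minimum is the Moreau envelope of $\Psi$. Its gradient is $v(y)$, which is $h^{-1}$-Lipschitz. By convexity and then minimality,
\[
\Psi(y)-hm\cdot v+\frac h2|v|^2\le\Psi(y-hv)+\frac h2|v|^2\le\Psi(y-hm)+\frac h2|m|^2,
\]
where $m$ and $v$ are evaluated at $y$. Rearranging,
\[
|v-m|^2\le2|m|^2-\frac2h\big(\Psi(y)-\Psi(y-hm)\big).
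\]
Conditional Jensen's inequality and \eqref{gibbs} give
\[
\E\Psi(Y-hm(Y))\le\E\Psi(Y-hS)\le D(a-h)/a.
\]
Hence
\[
\E|v(Y)-m(Y)|^2\le2q(a)-\frac2{ah}\int_{a-h}^abq(b)\,\de b\le2\big(q(a)-q(a-h)\big)+\frac{h\cE}a.
\]
For $a<h$, the final bound holds with $v=0$. Its integral against $\de u=2a\,\de a$ over $[0,1]$ is at most $4h\cE+2h\cE$. By Jensen's inequality, $\widetilde f_u(z):=\E_Sv(aS+z)$ satisfies (A2).
\end{proof}

\subsection{Induction on the degree}\label{s4.2}

Let $f$ be admissible, fix $h\in(0,1]$, and take $\widetilde f$ from (A2). With $G\sim\mathcal N(0,\Id)$ and $W=(z+G)/\sqrt2$, define the smoothing operator $Ug(z):=\E g(W)$, which satisfies $U\Pi_l=2^{-l/2}\Pi_l$. Put
\[
B:=UH,\qquad K:=\nabla B,\qquad\widetilde B:=U\nabla\widetilde f,\qquad\widetilde K:=\nabla\widetilde B.
\]
The $3$-tensors $K,\widetilde K$ are third derivatives of scalar functions, so they are fully symmetric. Gaussian integration by parts gives
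\begin{equation}\label{ibp}
\begin{gathered}
B_{ij}=\sqrt2\,\E[f_i(W)G_j],\\
K_{ijk}=\E[H_{ij}(W)G_k]=\sqrt2\,\E[f_i(W)(G_jG_k-\delta_{jk})],
\end{gathered}
\end{equation}
and likewise for $\widetilde B,\widetilde K$. By \eqref{bessel} and (A2),
\begin{equation}\label{close}
\|B-\widetilde B\|^2\le12h,\qquad\|K-\widetilde K\|^2\le24h.
\end{equation}
Write $\widetilde K_k$ for the matrix $(\widetilde K_{ijk})_{ij}$. The Lipschitz bound and \eqref{bessel} give, pointwise and for all $v\in\R^n$,
\begin{equation}\label{lip}
|\widetilde Bv|\le h^{-1}|v|,\qquad\sum_k|\widetilde K_kv|^2\le\E|\nabla\widetilde f(W)v|^2\le h^{-2}|v|^2.
\end{equation}

We split each index of $K$ according to whether the eigenvalues of $B$ are small or large, a device that also appears in Guan's work on stochastic localization \cite{Guan}. Two of the three indices must be of the same kind. If two are small, positivity of $H$ makes that part of $K$ small. If two are large, that part decorrelates under noise as fast as $B$ does. Since $K$ is the derivative of $B$, this gains one degree.

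\begin{proof}[\textbf{Proof of Proposition \ref{prop2}}]
Let $b_l:=\|\Pi_lB\|^2=2^{-l}\|\Pi_lH\|^2$, so that $\sum_lb_l\le1$ and $b_0\le\theta$. Let $P=P_u(z)$ be the spectral projector of $B_u(z)$ onto eigenvalues above $h^2$, and let $Q=\Id-P$.

\emph{Step 1: Two small indices.} Fix $(u,z)$, and hence $Q$. Regard $QH(W)Q$ as a function of $G$, and let $a_l$ be its squared $L^2$ norm in Hermite degree $l$. By \eqref{bessel} and \eqref{ibp},
\[
a_0=|QBQ|^2\le h^2\Tr B,\qquad a_1=|(Q\otimes Q\otimes\Id)K|^2,\qquad\sum_la_l\le\E_G|H(W)|^2.
\]
This function takes positive semidefinite values, so any two of its values have a non-negative inner product. Applying \eqref{mehler} with $t=-h$ gives
\[
0\le\sum_l(-h)^la_l\le a_0-ha_1+h^2\sum_la_l.
\]
Averaging over $(u,z)$ and using (A1), we obtain
\begin{equation}\label{step1}
\|(Q\otimes Q\otimes\Id)K\|^2\le2h.
\end{equation}

\emph{Step 2: Two large indices.} Let $R$ be either $(P\otimes P\otimes\Id)\widetilde K$ or $(P\otimes P\otimes Q)\widetilde K$. Its slices $R_k=(R_{ijk})_{ij}$ are symmetric and satisfy $R_k=PR_k$. By \eqref{lip}, $\sum_kR_k^2\preceq h^{-2}P$. Let primes denote values at a second point $z'$, with the same $u$. By the Cauchy--Schwarz inequality,
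\begin{align*}
R\cdot R'&=\sum_k\Tr(PR_kP'R_k')=\sum_k(P'R_k)\cdot(R_k'P)\\
&\le\Big(\Tr P'\sum_kR_k^2\Big)^{1/2}\Big(\Tr P\sum_k(R_k')^2\Big)^{1/2}\le h^{-2}\Tr(PP').
\end{align*}
Since $P\preceq h^{-2}B$ and $P'\preceq h^{-2}B'$, this is at most $h^{-6}B\cdot B'$. Take $(z,z')=(Z,Z_t)$ with $t=h^7$ and apply \eqref{mehler} to both sides. For every $l\ge1$ we get $t^{l-1}\|\Pi_{l-1}R\|^2\le h^{-6}\sum_ib_it^i$. The terms with $i\ge l$ in the last sum total at most $t^l$, so
\begin{equation}\label{step2}
\|\Pi_{l-1}R\|^2\le h+h\sum_{i<l}b_ih^{-7(l-i)}.
\end{equation}

\emph{Step 3: The recursion.} The operators
\begin{align*}
\mathcal P&=P\otimes P\otimes\Id+P\otimes Q\otimes P+Q\otimes P\otimes P,\\
\mathcal Q&=Q\otimes Q\otimes\Id+Q\otimes P\otimes Q+P\otimes Q\otimes Q
\end{align*}
are complementary orthogonal projectors on $3$-tensors. By the symmetry of $K$ and \eqref{step1}, $\|\mathcal QK\|^2\le6h$. With \eqref{close}, this gives
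\[
\|K-\mathcal P\widetilde K\|^2=\|\mathcal P(K-\widetilde K)\|^2+\|\mathcal QK\|^2\le30h.
\]
By the symmetry of $\widetilde K$, the tensor $\mathcal P\widetilde K$ is a sum of three tensors, each of the form treated in Step 2 up to a permutation of indices. Hence \eqref{shift} and \eqref{step2} yield
\begin{equation}\label{rec}
l\,b_l=\|\Pi_{l-1}K\|^2\le60h+2\|\Pi_{l-1}(\mathcal P\widetilde K)\|^2\le78h+18h\sum_{i<l}b_ih^{-7(l-i)}.
\end{equation}

\emph{Step 4: Solving the recursion.} The numbers $b_l$ do not depend on $h$. We claim that $b_l\le96^l\theta^{7^{-l}}$, which holds for $l=0$. Assume it for all $i<l$ and choose $h=\theta^{7^{-l}}$. Since $7^d\ge7d$ for integers $d\ge1$,
\[
b_i\le96^ih^{7^{l-i}}\le96^{l-1}h^{7(l-i)}.
\]
Then \eqref{rec} gives $b_l\le(78+18\cdot96^{l-1})h\le96^lh$, as claimed. Finally, $\Pi_0f=0$ and \eqref{shift} give
\[
\|\Pi_{\le k}f\|^2\le\sum_{l<k}2^lb_l\le192^k\theta^{7^{-k}}.\qedhere
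\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1} and its corollaries}\label{s4.3}

Neither response need have a small mean Hessian on its own. We therefore split the noise into two orthogonal parts. The response of $T$ nearly ignores the first, and averaging over the first leaves a response of $S$ to which Proposition \ref{prop2} applies.

\begin{proof}[\textbf{Proof of the upper bound in Theorem \ref{thm1}}]
Multiplying $S,T$ by $\sqrt\lambda$ reduces the claim to $\lambda=1$. By Proposition \ref{prop1} and \eqref{hessian},
\[
J(1)\le\cE\,(f^S,f^T),\qquad\omega:=\omega(1)=(\Pi_0H^S,\Pi_0H^T).
\]
Put $\theta=\sqrt\omega$; if $\omega=0$, take any $\theta\in(0,1]$ and let it tend to zero at the end. Let $V=V_u$ be the deterministic spectral projector of $\E H_u^S$ onto eigenvalues above $\theta$, and let $V^\perp=\Id-V$. Since $V\preceq\theta^{-1}\E H_u^S$,
\begin{equation}\label{VHT}
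\bE\Tr(VH^T)\le\omega/\theta\le\theta.
\end{equation}
For a vector field $g$, define $\cA g(z):=V^\perp\E g(V^\perp z+VG)$. The operator $\cA$ is an orthogonal projection for $(\cdot,\cdot)$ and commutes with every $\Pi_l$, hence with $U$.

If $g=\nabla F$, then $\cA g$ is the gradient of $\E F(V^\perp z+VG)$. Thus $\cA$ preserves gradients, convexity and Lipschitz bounds, and Jensen's inequality shows that $\cA f^S$ is admissible. Its mean Hessian $V^\perp(\E H_u^S)V^\perp$ has eigenvalues at most $\theta$, so its squared norm is at most $\theta\,\bE\Tr H^S\le\theta$. Proposition \ref{prop2} gives
\begin{equation}\label{partS}
\|\Pi_{\le k}\cA f^S\|^2\le192^k\theta^{7^{-k}}.
\end{equation}

Next let $g=f^T-\cA f^T$, and let $B,\widetilde B$ be the matrices of \S\ref{s4.2} for $f=f^T$. The field $\psi=Uf^T$ is centered and has Jacobian $B/\sqrt2$. The Gaussian Poincar\'e inequality, applied in $Z$ for the first term below and in $VZ$ for the second, gives
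\[
\|Ug\|^2=\|V\psi\|^2+\|V^\perp\psi-\cA\psi\|^2\le\tfrac12\|VB\|^2+\tfrac12\|BV\|^2=\bE\Tr(VB^2).
\]
If $v$ is a unit eigenvector of $B$ with eigenvalue $\mu>2/h$, then $v^\intercal(B-\widetilde B)v\ge\mu/2$ by \eqref{lip}. The squares of these eigenvalues therefore sum to at most $4|B-\widetilde B|^2$, and
\[
\Tr(VB^2)\le\frac2h\Tr(VB)+4|B-\widetilde B|^2.
\]
Choosing $h=\sqrt\theta$ and using \eqref{VHT} and \eqref{close}, we find $\|Ug\|^2\le50\sqrt\theta$. For $k\ge1$ it follows that
\begin{equation}\label{partT}
\|\Pi_{\le k}g\|^2\le2^k\cdot50\sqrt\theta\le192^k\theta^{7^{-k}}.
\end{equation}

By (A1) and \eqref{shift}, both responses satisfy $\|f\|\le1$ and $\|\Pi_{>k}f\|^2\le1/(k+1)$. Combining this with \eqref{partS} and \eqref{partT},
\begin{align*}
(f^S,f^T)&=(\Pi_{>k}f^S,\Pi_{>k}f^T)+(\Pi_{\le k}\cA f^S,f^T)+(f^S,\Pi_{\le k}g)\\
&\le\frac1{k+1}+2\cdot14^k\,\theta^{7^{-k}/2}.
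\end{align*}
Let $\ell=\ln(1/\theta)$. If $\ell\ge e^4$, take $k=\lfloor\frac14\ln\ell\rfloor$. Then $7^k\le\sqrt\ell$ and $14^k\le\ell$, so
\[
(f^S,f^T)\le\frac4{\ln\ell}+2\ell e^{-\sqrt\ell/2}\le\frac C{\ln\ln(16/\theta^2)}.
\]
If $\ell<e^4$, the same conclusion follows from $(f^S,f^T)\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{cor1} and \ref{cor2}}]
Clearly (i) implies (ii). The lower bound in \eqref{main} and the monotonicity of $\Omega$ show that (ii) implies (iii). Assume (iii). Since $u\Omega(u)\le\cE$, dominated convergence gives $\cE\omega(\lambda)=\mathrm{o}(N)$. Every subsequence thus has a further subsequence along which $\cE=\mathrm{o}(N)$ or $\omega(\lambda)\to0$. In both cases \eqref{main} gives (i). The last claim of Corollary \ref{cor1} follows from $\Omega(u)\le\Omega(0)\le\E(S\cdot T)^2$.

If $\Cov T\preceq\epsilon\,\Id$, then $\Omega(0)\le\epsilon\cE$, and so
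\begin{equation}\label{omegaop}
\omega(\lambda)\le\lambda\epsilon/2.
\end{equation}
Corollary \ref{cor2} now follows from \eqref{Jalt} and \eqref{main}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor3} and Remark \ref{rmk1}}]
Let $S$ be uniform on a finite set $A$ whose distinct points satisfy $\lambda|s-s'|^2\ge16\ln\#A$. Let $p(y\mid s)$ be the density of $\sqrt\lambda s+Z$, and let $Y=\sqrt\lambda S+Z$. The usual Bhattacharyya bound on the conditional entropy reads
\begin{equation}\label{code}
\begin{aligned}
\ln\#A-I_S(\lambda)&\le2\,\E\ln\sum_{s\in A}\sqrt{\frac{p(Y\mid s)}{p(Y\mid S)}}\\
&\le2\ln\E\sum_{s\in A}e^{-\lambda|s-S|^2/8}\le\frac2{\#A}.
\end{aligned}
\end{equation}

For the corollary, let $T$ be an independent copy of $S$ and take $\lambda=16\delta^{-2}\ln\#A$. Then $\cE\le2$, and $\omega(\lambda)\to0$ by \eqref{omegaop}. Theorem \ref{thm1} gives $J(\lambda)=\mathrm{o}(\ln\#A)$, whence
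\[
\ln\#(A+A)\ge I_{S+T}(\lambda)=2I_S(\lambda)-J(\lambda)\ge(2-\mathrm{o}(1))\ln\#A.
\]
The reverse inequality is trivial.

For the remark, the sum of the $M\ge2$ signals takes $\binom{n+M-1}M\le(n+M)^M/M!$ values. By \eqref{code}, the interference is at least
\[
M\ln n-\frac{2M}n-M\ln(n+M)+\ln M!\ge\ln M!-\frac{2M^2}n.\qedhere
\]
\end{proof}

\section{Growing rank: A cavity in the number of spikes}\label{s5}

Following \cite{BKR}, we treat the rank as a cavity variable and add a Gaussian side channel with a scalar parameter. We track the error on one fixed spike as further spikes are added. This error is increasing and bounded, so it barely changes at some rank between $M$ and $N$. Such telescoping is familiar from pinning arguments \cite{Montanari}. At that rank the spikes decouple, and superadditivity of the interference carries the conclusion back to rank $M$.

The noise in \eqref{wigner} is a standard Gaussian vector for the inner product $\frac12\Tr(AA')$ on symmetric matrices. In particular, $I_{S_a}(\lambda)\le\lambda N/4$. Throughout this section we work in the setting of Theorem \ref{thm2}, and $J_0$ denotes the interference to be bounded.

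\subsection{Enlarging the rank}\label{s5.1}

Consider $L$ independent spikes. Each is given a type, drawn uniformly from $\{1,\ldots,M\}$ and revealed to the observer, and a spike of type $a$ is a copy of $S_a$. Let $J_L$ be their interference, averaged over the types.

\begin{lemma}[Comparison of ranks]\label{lem2}
For every $L\ge M$,
\[
\frac{J_0}{NM}\le\frac{2J_L}{NL}+\frac\lambda2\sqrt{\frac ML}.
\]
\end{lemma}

\begin{proof}
The interference of a union of two disjoint families is the sum of their interferences plus the interference \eqref{Jdef} between their two sums. By \eqref{Jalt}, it is therefore superadditive, and adding one spike increases it by an amount in $[0,\lambda N/4]$.

Let $n_a$ be the number of spikes of type $a$, and let $k=\lfloor L/M\rfloor\ge L/(2M)$. After adding $\sum_a(k-n_a)_+$ spikes, the family contains $k$ disjoint copies of the original one. Since $\E(k-n_a)_+\le\E|n_a-L/M|\le\sqrt{L/M}$, we obtain $kJ_0\le J_L+\frac14\lambda N\sqrt{LM}$. Divide by $kNM$.
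\end{proof}

\subsection{The column cavity bound}\label{s5.2}

Index the $L$ spikes by $\alpha,\beta$, and collect their vectors $x_\alpha$ into $X\in\R^{N\times L}$. For $t\in[0,1]$ and $\varepsilon\ge0$, let $\cD_L$ consist of the types and of
\[
\sqrt{t\lambda}\sum_\beta S_\beta+Z,\qquad\sqrt{(1-t)\lambda}\,S_\alpha+Z^{(\alpha)},\qquad\sqrt\varepsilon\,x_\alpha+z^{(\alpha)}\qquad(\alpha\le L),
\]
with independent noises. Write $\langle\,\cdot\,\rangle=\E[\,\cdot\mid\cD_L]$. Fix $\eta>0$, and let $\E'$ denote expectation followed by the uniform average over $(t,\varepsilon)\in[0,1]\times[0,\eta]$. Define
\[
e_L:=\E'|x_1-\langle x_1\rangle|^2\in[0,N].
\]

\begin{lemma}[Interference at rank $L$]\label{lem3}
The sequence $e_L$ is non-decreasing. If $2\le L\le N/\kappa$, then
\[
\frac{J_L}{NL}\le\eta+\lambda\bigg(\frac{\kappa L}N+\frac{L(e_L-e_{L-1})}N+\sqrt{\frac L{N\eta}}\bigg).
\]
\end{lemma}

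\begin{proof}
\emph{Step 1: Interpolation.} Let $\Phi(t,\varepsilon)$ be the mutual information between $X$ and $\cD_L$ given the types. Then $J_L=\Phi(0,0)-\Phi(1,0)$ and $0\le\partial_\varepsilon\Phi\le NL/2$. With $G_\alpha:=\langle x_\alpha x_\alpha^\intercal\rangle$, the first identity in \eqref{immse} gives
\[
\partial_t\Phi=\frac\lambda{4N}\sum_{\alpha\ne\beta}\E\Big[\sigma_\alpha\sigma_\beta\big((x_\alpha\cdot x_\beta)^2-\Tr G_\alpha G_\beta\big)\Big].
\]
For $\alpha\ne\beta$, independence gives $\E(x_\alpha\cdot x_\beta)^2\le\kappa N$. With $\Gamma_\alpha:=\Cov(x_\alpha\mid\cD_L)$, we also have
\[
0\le\Tr G_\alpha G_\beta\le(\langle x_\alpha\rangle\cdot\langle x_\beta\rangle)^2+\Tr\Gamma_\alpha G_\beta+\Tr G_\alpha\Gamma_\beta.
\]
The spikes are exchangeable, so
\begin{equation}\label{JL}
J_L\le\frac{\eta NL}2+\frac\lambda{4N}\Big(\kappa NL^2+L^2\,\E'(\langle x_1\rangle\cdot\langle x_2\rangle)^2+2\sum_{\alpha,\beta}\E'\Tr\Gamma_\alpha G_\beta\Big).
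\end{equation}

\emph{Step 2: Thermal fluctuations.} Integrating the second identity in \eqref{immse} over $\varepsilon$ gives $\E'|\Cov(X\mid\cD_L)|^2\le NL/\eta$. The $\Gamma_\alpha$ are the diagonal blocks of this covariance, so $\E'|\sum_\alpha\Gamma_\alpha|^2\le NL^2/\eta$. By Jensen's inequality,
\[
\E'\Big|\sum_\beta G_\beta\Big|^2\le\E|XX^\intercal|^2\le LN^2+\kappa NL^2\le2LN^2.
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{thermal}
\sum_{\alpha,\beta}\E'\Tr\Gamma_\alpha G_\beta\le\sqrt2\,LN^2\sqrt{\frac L{N\eta}}.
\end{equation}

\emph{Step 3: Removing a column.} Let $d=\E[x_1\mid\cD_L,x_2]-\langle x_1\rangle$. Revealing $x_2$ allows its spike to be subtracted, which leaves exactly the model with $L-1$ spikes. Hence $\E'|d|^2=e_L-e_{L-1}$, and in particular $e_L\ge e_{L-1}$. Moreover,
\[
\langle x_1\rangle\cdot\langle x_2\rangle=\langle x_1\cdot x_2\rangle-\langle d\cdot x_2\rangle.
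\]
Since $|x_2|^2\le N$, Jensen's inequality gives
\begin{equation}\label{cavity}
\E'(\langle x_1\rangle\cdot\langle x_2\rangle)^2\le2\kappa N+2N(e_L-e_{L-1}).
\end{equation}
Substituting \eqref{thermal} and \eqref{cavity} into \eqref{JL} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{s5.3}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Non-negativity follows from \eqref{Jalt} by induction on $M$. Let $r=N/(\kappa M)$. If $2\le r<e^8$, the upper bound follows from $J_0\le\lambda NM/4$.

Otherwise set $\eta=r^{-1/4}$ and consider the integers $L\in[Mr^{1/4},Mr^{1/2}]$. Their reciprocals sum to at least $\frac14\ln r-1\ge\frac18\ln r$, while the increments $e_L-e_{L-1}$ sum to at most $N$. One of these integers therefore satisfies
\[
L(e_L-e_{L-1})\le\frac{8N}{\ln r}.
\]
For this $L$, each of $\eta$, $\kappa L/N$, $\sqrt{L/(N\eta)}$ and $\sqrt{M/L}$ is at most $r^{-1/8}$. Lemmas \ref{lem2} and \ref{lem3} give
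\[
\frac{J_0}{NM}\le\frac{16\lambda}{\ln r}+(2+5\lambda)r^{-1/8}\le\frac{C(1+\lambda)}{\ln r}.\qedhere
\]
\end{proof}

\end{document}
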